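\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Optimality Proof for Decentralized Multi-access Coded Caching with Uniform User Association}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a server that holds $N$ files and broadcasts to $K\le N$ users with distinct demands. There are $c$ caches, filled by uniformly random decentralized prefetching, and every set of $r$ caches is accessed by $L$ users. Dutta, Thomas and Rajan used index coding to find the optimal per user rate of linear delivery in this system for large files. We give a short, self-contained proof of their theorem. Keep one term from each XOR of the known delivery scheme, and set the rest of the library to zero. The broadcast of any delivery scheme then reveals the caches one after another, and hence all the terms that were kept. Optimality follows from the pigeonhole principle, with no index coding bound, no entropy and no ordering of the users. The proof covers nonlinear delivery as well. It also applies to unequal numbers of users, provided that within every set of at least $r$ caches, the first $r$ serve at least as many users as any other $r$.
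\end{abstract}

\begin{IEEEkeywords}
Coded caching, decentralized caching, multi-access coded caching, pigeonhole principle.
\end{IEEEkeywords}

\section{Introduction}

Content delivery networks are heavily loaded at some hours and lightly loaded at others. Coded caching \cite{MN} exploits this imbalance in two phases. Caches are filled in the prefetching phase, before any demand is known. In the delivery phase, the server sends coded messages that are useful to several users at once. Prefetching is called centralized when it is coordinated by the server, and decentralized when each cache samples the files independently \cite{MNdec}.

In multi-access coded caching \cite{HKD}, a user reads several caches. For centralized prefetching, Muralidhar, Katyal and Rajan \cite{MKR} gave a delivery scheme for the network that has one user for every set of $r$ caches. Brunero and Elia proved that it is optimal under uncoded prefetching \cite{BE1}, and extended this result to several users per set \cite{BE2}. Following \cite{WTP}, they pass to an index coding problem, exhibit an acyclic set in its side information graph, and apply the acyclic subgraph bound \cite{BBJK}. The recent converse for cyclic access in \cite{WWCC} rests on the same bound.

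For decentralized prefetching with $r=1$, optimal rates are known for dedicated caches \cite{YMA,KNL} and for shared caches \cite{DT,PR}. Dutta, Thomas and Rajan \cite{DTR} treated every $r$, with $L$ users on each set of $r$ caches. Their main theorem \cite[Theorem 3]{DTR} concerns $K=L\binom cr\le N$ users with distinct demands, large files, and caches that each hold a random fraction $\gamma$ of every file. It states that the optimal per user rate of linear delivery is
\begin{equation}
\label{rate}
\frac LK\sum_{s=r}^{c}\binom cs\gamma^{s-r}(1-\gamma)^{c-s+r}.
\end{equation}
The proof orders the sets of $r$ caches, and uses three lemmas to partition the transmissions according to this order. Two further lemmas construct a generalized independent set, count it, and apply an index coding bound from \cite{DSC}.

These multi-access converses work through the users and the messages that they request. We work through the caches instead. The contributions of this paper are the following.
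\begin{itemize}
\item The theorem of \cite{DTR} is proved for its full range of parameters. The converse consists of one short induction on the cache index (Lemma \ref{key}) and the choice of one term from each transmission.
\item Linearity is never used in the converse. Thus, under the same assumptions, \eqref{rate} is also optimal among nonlinear delivery schemes.
\item The same argument proves the result of \cite[Theorem 4]{DTR} for unequal numbers of users, with its monotonicity assumption replaced by the strictly weaker condition \eqref{cond}.
\end{itemize}
The delivery scheme is that of \cite{MKR,DTR}, and the subfiles used in the converse are those selected in \cite{BE1,BE2,DTR}. The simplification lies in the argument that turns this selection into optimality. Section \ref{compare} makes the comparison in detail.

Section \ref{model} describes the model, and Section \ref{delivery} recalls and verifies the delivery scheme. Optimality is proved in Section \ref{optimal}. Section \ref{ext} treats unequal numbers of users, and Section \ref{conclusion} concludes the paper.

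\textit{Notations:} We write $[m]=\{1,\ldots,m\}$, with $[0]=\emptyset$. The size of a set or the length of a string is denoted by $|\cdot|$. The symbol $\oplus$ denotes the bitwise XOR of strings that have been padded with zeros to the length of the longest one. We take $0^0=1$.

\section{System Model and Preliminaries}
\label{model}

A server holds files $W^1,\ldots,W^N$ of $F$ bits each. An assignment of values to these $NF$ bits is called a \emph{library}. There are $c$ caches of $MF$ bits each, where $0\le M\le N$, and we put $\gamma=M/N$. Each cache independently stores a uniformly random set of $\lfloor\gamma F\rfloor$ bits of every file. The positions of the stored bits form the \emph{placement}, which is independent of the library and known to everyone.

For $T\subseteq[c]$, the subfile $W^n_T$ consists of the bits of $W^n$ that are stored in exactly the caches of $T$. As $F\to\infty$ with all other parameters fixed,
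\begin{equation}
\label{size}
|W^n_T|=p_{|T|}F+o(F),\qquad\text{where } p_t=\gamma^t(1-\gamma)^{c-t}.
\end{equation}
Here and below, $o(F)$ is understood in probability over the placement. This is the usual law of large numbers. A given position belongs to $W^n_T$ with probability $p_{|T|}+O(1/F)$, and two distinct positions both belong to it with probability $p_{|T|}^2+O(1/F)$. Hence $|W^n_T|/F$ has variance $O(1/F)$, and Chebyshev's inequality gives \eqref{size}.

Fix the cache access degree $r\in[c]$ and the user association $L\ge1$. The users are the pairs $(U,\ell)$, where $U$ is an $r$-element subset of $[c]$ and $\ell\in[L]$. User $(U,\ell)$ reads the caches in $U$. We assume that the $K=L\binom cr$ users demand distinct files, so that $N\ge K$. The file demanded by $(U,\ell)$ is denoted by $V^{U,\ell}$, and its subfiles by $V^{U,\ell}_T$.

Given the placement and the demands, a \emph{delivery scheme of length $B$} consists of an encoder and one decoder for each user. The encoder maps the library to a broadcast $X\in\{0,1\}^B$. For every library, the decoder of $(U,\ell)$ must return $V^{U,\ell}$ from $X$ and the contents of the caches in $U$. The scheme is \emph{linear} if its encoder is linear over $\mathbb F_2$.

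Let $B^*$ be the least length of a linear scheme. The optimal per user rate $R^*_D(M,r,L)$ is the limit in probability of $B^*/(KF)$ as $F\to\infty$. Theorem \ref{main} shows that this limit exists.

\section{Delivery Scheme}
\label{delivery}

We use the scheme of \cite{DTR}, which is the decentralized form of the scheme in \cite{MKR}. For every $S\subseteq[c]$ with $|S|\ge r$ and every $\ell\in[L]$, the server transmits
\begin{equation}
\label{xor}
X_{S,\ell}=\bigoplus_{U\subseteq S,\ |U|=r}V^{U,\ell}_{S\setminus U}.
\end{equation}

\begin{theorem}[\cite{DTR}]
\label{ach}
The transmissions \eqref{xor} form a linear delivery scheme of length
\[
B_0=LF\sum_{s=r}^c\binom cs p_{s-r}+o(F).
\]
\end{theorem}

\begin{IEEEproof}
User $(U,\ell)$ reads $V^{U,\ell}_T$ from a cache unless $T\cap U=\emptyset$. In that case, $V^{U,\ell}_T$ is a term of $X_{S,\ell}$ for $S=U\cup T$. Any other term corresponds to an $r$-element set $U'\ne U$ and is stored in all the caches of $S\setminus U'$. These include the nonempty set $U\setminus U'$, so the user can cancel that term. Thus every user recovers its file.

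By \eqref{size}, each term of $X_{S,\ell}$ has length $p_{|S|-r}F+o(F)$, and hence so does $X_{S,\ell}$. Summing over $S$ and $\ell$ gives $B_0$.
\end{IEEEproof}

\section{Optimality of the Delivery Scheme}
\label{optimal}

\subsection{Lower Bound and Optimal Rate}

Call the subfile $V^{U,\ell}_T$ \emph{free} if every element of $U$ is smaller than every element of $T$. This includes the case $T=\emptyset$. Let $\Phi$ be the sum of the lengths of the free subfiles.

\begin{lemma}
\label{key}
For any placement and distinct demands, every delivery scheme has length $B\ge\Phi$. This holds whatever the number of users on each set of $r$ caches.
\end{lemma}

\begin{IEEEproof}
The free subfiles are disjoint because the demands are distinct. So there are $2^\Phi$ libraries that are zero outside the free subfiles. We recover any such library from its broadcast $X$ alone.

Let $m\in[c]$, and suppose that the contents of caches $1,\ldots,m-1$ have been recovered. A free subfile stored in cache $m$ is demanded by a user whose caches all precede $m$, so we obtain it by running that user's decoder. The rest of cache $m$ is zero. Thus cache $m$ is recovered too.

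By induction we recover every cache. The decoders then give every demanded file, and with them all the free subfiles. The $2^\Phi$ libraries therefore have different broadcasts, and $2^B\ge2^\Phi$.
\end{IEEEproof}

We now obtain the main theorem of \cite{DTR}.

\begin{theorem}
\label{main}
Let $r\in[c]$, $L\ge1$, $N\ge K=L\binom cr$ and $0\le M\le N$. For the decentralized prefetching of Section \ref{model} and distinct demands,
\[
R^*_D(M,r,L)=\frac LK\sum_{s=r}^{c}\binom cs\gamma^{s-r}(1-\gamma)^{c-s+r}.
\]
The optimal rate is the same if nonlinear delivery schemes are allowed.
\end{theorem}

\begin{IEEEproof}
Every transmission $X_{S,\ell}$ has a free term: take $U$ to be the $r$ smallest elements of $S$. By \eqref{size}, this term is as long as the transmission, up to $o(F)$. No term is chosen twice, since $V^{U,\ell}_T$ occurs only in $X_{U\cup T,\ell}$. Hence $\Phi\ge B_0-o(F)$. By Lemma \ref{key}, every delivery scheme has length at least $B_0-o(F)$, and by Theorem \ref{ach} a linear one has length $B_0$. Divide by $KF$ and let $F\to\infty$.
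\end{IEEEproof}

\begin{example}
Let $c=4$, $r=2$ and $L=1$, and omit $\ell$ and set braces. The server sends the six uncached subfiles $V^U_\emptyset$, all of which are free. It also sends the following five sums, in which the free terms are underlined:
\begin{gather*}
\underline{V^{12}_{3}}\oplus V^{13}_{2}\oplus V^{23}_{1},\qquad
\underline{V^{12}_{4}}\oplus V^{14}_{2}\oplus V^{24}_{1},\\
\underline{V^{13}_{4}}\oplus V^{14}_{3}\oplus V^{34}_{1},\qquad
\underline{V^{23}_{4}}\oplus V^{24}_{3}\oplus V^{34}_{2},\\
\underline{V^{12}_{34}}\oplus V^{13}_{24}\oplus V^{14}_{23}\oplus V^{23}_{14}\oplus V^{24}_{13}\oplus V^{34}_{12}.
\end{gather*}
Set everything except the eleven free subfiles to zero, and take the broadcast of any delivery scheme. Caches 1 and 2 are zero, so we can decode $V^{12}$, which gives cache 3. We can then decode $V^{13}$ and $V^{23}$, which together with $V^{12}$ give cache 4. Now all six files can be decoded. The broadcast is therefore at least as long as the eleven free subfiles together.
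\end{example}

\begin{remark}
The argument also allows decoding errors. Fix the bits outside the free subfiles at arbitrary known values instead of zero. The procedure of Lemma \ref{key} still recovers every library on which all the decoders are correct, so at most $2^B$ of the $2^\Phi$ libraries have this property. For a uniformly random library, all users therefore decode correctly with probability at most $2^{B-\Phi}$. At any fixed per user rate below \eqref{rate}, this probability tends to zero as $F\to\infty$.
\end{remark}

\subsection{Comparison with Earlier Proofs}
\label{compare}

The free subfiles form the generalized independent set of \cite[Lemma 4]{DTR}. They also form the acyclic set of \cite[Lemma 2]{BE1} and \cite{BE2} for the natural order of the caches, and \cite{BE1} already describes membership in that set by the condition that $U$ precedes $T$. The inequality in Lemma \ref{key}, including its validity for nonlinear schemes, can therefore be deduced from those works.

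That deduction is the shortest earlier route to Theorem \ref{main} that we know. One forms the side information graph, proves that the selected set is acyclic, invokes the acyclic subgraph bound, and evaluates the size of the set to compare it with \eqref{rate}. The induction in Lemma \ref{key} replaces the first three steps, including the proof of the bound. It needs no separate combinatorial verification, because its inductive step is just the definition of a free subfile. The fourth step is avoided by comparing the two bounds one transmission at a time.

Running decoders in succession is a familiar idea. It underlies the acyclic subgraph bound \cite{BBJK,WTP} and the virtual user argument of \cite{YMA}. Setting unwanted messages to zero is also standard in index coding. Here the objects recovered in succession are the caches, whose numbering is the only order required. The correspondence between free subfiles and transmissions is implicit in the partition of \cite[Lemmas 1--3]{DTR}. Choosing the $r$ smallest elements of $S$ makes those three lemmas unnecessary.

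\section{Extension to a More General Setting}
\label{ext}

Suppose now that each $r$-element set $U$ is accessed by $L_U\ge0$ users, and let $K=\sum_UL_U$. For $S\subseteq[c]$ with $|S|\ge r$, let $f(S)$ be the set of the $r$ smallest elements of $S$, and put
\[
L^*_S=\max\{L_U: U\subseteq S,\ |U|=r\}.
\]
As in \cite{DTR}, the server sends \eqref{xor} for every such $S$ and every $\ell\in[L^*_S]$, omitting the terms with $L_U<\ell$. The decoding argument of Theorem \ref{ach} is unchanged.

\begin{theorem}
\label{general}
Let $r\in[c]$, $1\le K\le N$ and $0\le M\le N$, with the decentralized prefetching of Section \ref{model} and distinct demands. Suppose that
\begin{equation}
\label{cond}
L_{f(S)}=L^*_S\qquad\text{for every } S\subseteq[c] \text{ with } |S|\ge r.
\end{equation}
Then, as $F\to\infty$, the above scheme is optimal among all delivery schemes, and its per user rate is
\begin{equation}
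\label{genrate}
\frac1K\sum_{|S|\ge r}L^*_S\,p_{|S|-r}=\frac1K\sum_{|U|=r}L_U(1-\gamma)^{\max U}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By \eqref{size}, the scheme has the rate on the left of \eqref{genrate}. By \eqref{cond}, the free term $V^{f(S),\ell}_{S\setminus f(S)}$ is never omitted from a transmission. Optimality then follows from Lemma \ref{key} exactly as in Theorem \ref{main}.

The sets $S$ with $f(S)=U$ are the sets $U\cup T$ with $T\subseteq[c]\setminus[\max U]$. By the binomial theorem, the sum of $p_{|T|}$ over these $T$ is $(1-\gamma)^{\max U}$. Together with \eqref{cond}, this gives the equality in \eqref{genrate}.
\end{IEEEproof}

\begin{remark}
In \cite[Theorem 4]{DTR}, $L_U$ is assumed to be a nonincreasing function of $\sum_{i\in U}2^{i-1}$. The set $f(S)$ minimizes this sum among the $r$-element subsets of $S$, so that assumption implies \eqref{cond}.

Condition \eqref{cond} is strictly weaker. Take $c=4$ and $r=2$, with $L_U=2$ if $1\in U$ and $L_U=1$ otherwise. Then \eqref{cond} holds, because $1\in S$ implies $1\in f(S)$. The three most heavily used sets share a cache, whereas the first three sets in the order of \cite{DTR} are $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, which do not. Hence no renumbering of the caches makes this profile nonincreasing.
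\end{remark}

\section{Conclusion}
\label{conclusion}

We gave an elementary proof of the optimal per user rate of decentralized multi-access coded caching with uniform user association, distinct demands and large files. When only one suitable term of each XOR is allowed to vary, any valid broadcast determines the caches in order, and so it must be as long as those terms together. The argument covers nonlinear delivery and all association profiles that satisfy \eqref{cond}. It does not determine the optimal rate for arbitrary profiles, where a transmission may have no free term.

\end{document}
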